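# A SHORT CONVERGENCE PROOF FOR THE INERTIAL GRADIENT-CQ ALGORITHMS FOR THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** We give short, self-contained proofs of the weak and strong convergence theorems of Kesornprom and Cholamjiak for the split feasibility problem in real Hilbert spaces. As in their proofs, the problem is assumed to be consistent, and the constraints are sublevel sets of convex functions whose subgradients are bounded on bounded sets. Both theorems follow from one lemma on the decrease of the squared distance to a solution. The strong convergence proof needs neither a preliminary bound on the iterates nor a subsequence lemma for real sequences. The hypothesis that the regularization parameters tend to zero is removed, and the other hypotheses on the parameters are no stronger than the original ones.

**MSC:** 47J25; 65K10; 90C25

**Keywords:** split feasibility problem; relaxed CQ algorithm; inertial technique; Halpern iteration; Hilbert spaces

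## 1. INTRODUCTION

The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point
$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1.1}$$
Here $C\subset H_1$ and $Q\subset H_2$ are closed convex subsets of real Hilbert spaces, and $A:H_1\to H_2$ is bounded and linear. We write $S$ for the set of solutions.

Byrne [2] approached (1.1) by the CQ algorithm
$$x_{n+1}=P_C\big(x_n-\tau_nA^*(I-P_Q)Ax_n\big). \tag{1.2}$$
Yang [3] replaced $C$ and $Q$ by half-spaces $C_n$ and $Q_n$ built from subgradients. In 2012, López et al. [4] removed the need to know $\|A\|$ by taking
$$\tau_n=\frac{\rho_nf_n(x_n)}{\|\nabla f_n(x_n)\|^2},\qquad f_n(x)=\tfrac12\|(I-P_{Q_n})Ax\|^2. \tag{1.3}$$
In 2019, Kesornprom et al. [5] used two gradient steps per iteration and added a parameter $\beta_n>0$ to the denominator.

In 2020, Kesornprom and Cholamjiak [6] started these two steps from the inertial point
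$$w_n=x_n+\theta_n(x_n-x_{n-1}). \tag{1.4}$$
They obtained a weak convergence theorem [6, Theorem 3.2] and, for a Halpern-type variant, a strong convergence theorem [6, Theorem 4.2]. Their proofs rely on six quoted lemmas, three of which concern recursive inequalities for real sequences.

The closest general results known to us are the following. Combettes and Glaudin [7, Theorem 3.1] treat inertial quasi-nonexpansive iterations, leaving the feasibility of weak cluster points as a hypothesis. Khatibzadeh and Mohebbi [8, Theorem 2.3] treat Halpern iterations without inertia, under a demiclosedness hypothesis. They first bound the iterates and then invoke a subsequence lemma.

In this work, we prove both theorems of [6] directly, under the standing assumptions (H1)–(H3) of Section 2. We follow a single number $R_n$, the decrease of the squared distance to a solution during the gradient and projection steps. Lemma 2.1 shows that these steps produce only feasible weak limits when $R_n$ and the inertial term vanish. For weak convergence, one monotone sequence then gives both $R_n\to0$ and the convergence of the distances. For strong convergence, we use the quantity
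$$\|u-p_n\|^2+R_n/\alpha_n,$$
where $u$ is the anchor, $\alpha_n$ is its weight and $p_n$ is the projected point. A bound on this quantity gives weak compactness and $R_n\to 0$ at once. This removes the boundedness step, the subsequence lemma and the variational inequality for $P_Su$.

Several ingredients are known. The estimates in Lemma 2.1 are those of [3–6]. The weak convergence proof condenses the arguments of Alvarez and Attouch [9] and Opial [10], so the gain there is one of economy. The comparison of $\|u-p_n\|$ with $\|u-P_Su\|$ appears in [8]. We recall the device of dividing a residual by $\alpha_n$ from the literature on CQ algorithms, for example [11], but have not traced its origin. The last step of Section 4 is the usual proof of Xu's lemma [12]. None of these results is used without proof.

## 2. PRELIMINARIES

This section contains the standing assumptions and the one lemma that we need.

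**(H1)** $C=\{x:c(x)\le0\}$ and $Q=\{y:q(y)\le0\}$, where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and subdifferentiable, and $\partial c$, $\partial q$ are bounded on bounded sets.

**(H2)** $S\neq\emptyset$.

**(H3)** $0<\rho_n<4$, $\ \kappa:=\inf_n\rho_n(4-\rho_n)>0$ and $0<\beta_n<1$.

Conditions (H1) and (H2) are the usual setting of relaxed CQ algorithms. They are not listed in the theorem statements of [6], but they are used there, in the choice of $z\in S$ and in (3.23)–(3.26).

If $\xi\in\partial c(x)$, then $c(x')\ge c(x)+\langle\xi,x'-x\rangle$ for all $x'$. Hence $c$ is weakly lower semicontinuous. The same holds for $q$ and for the norm. In particular, $S$ is closed and convex. We also use the weak sequential compactness of closed balls and the identity
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2,\qquad t\in\mathbb R. \tag{2.1}$$

Let $K$ be closed and convex and let $z\in K$. The function $t\mapsto\|x-P_Kx-t(z-P_Kx)\|^2$ attains its minimum over $[0,1]$ at $0$, so $\langle x-P_Kx,P_Kx-z\rangle\ge0$. We need two equivalent forms of this inequality:
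$$\langle x-P_Kx,\,x-z\rangle\ge\|x-P_Kx\|^2, \tag{2.2}$$
$$\|x-z\|^2-\|P_Kx-z\|^2\ge\|x-P_Kx\|^2. \tag{2.3}$$

Given $x_n\in H_1$, choose $\xi_n\in\partial c(x_n)$ and $\zeta_n\in\partial q(Ax_n)$, and put
$$C_n=\{x:c(x_n)\le\langle\xi_n,x_n-x\rangle\},\qquad Q_n=\{y:q(Ax_n)\le\langle\zeta_n,Ax_n-y\rangle\}.$$
The subgradient inequality gives $C\subset C_n$ and $Q\subset Q_n$. With $f_n$ as in (1.3), we have $\nabla f_n(v)=A^*(I-P_{Q_n})Av$. The gradient step of [6] is
$$G_nv=v-\lambda_n(v)\nabla f_n(v),\qquad \lambda_n(v)=\frac{\rho_nf_n(v)}{\|\nabla f_n(v)\|^2+\beta_n}.$$
Given also $w_n\in H_1$, define
$$y_n=G_nw_n,\qquad p_n=P_{C_n}G_ny_n. \tag{2.4}$$
Thus $\lambda_n(w_n)$ and $\lambda_n(y_n)$ are the stepsizes called $\tau_n$ and $\varphi_n$ in [6].

**Lemma 2.1.** *Assume* (H1)–(H3). *Let $\{x_n\}$ and $\{w_n\}$ be any sequences in $H_1$, let $p_n$ be given by (2.4), fix $z\in S$, and set*
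$$R_n=\|w_n-z\|^2-\|p_n-z\|^2.$$
*Then:*

(i) *$R_n\ge0$ for all $n$;*

(ii) *if $R_n\to0$, $w_n-x_n\to0$ and $p_n\rightharpoonup p$ along some subsequence, then $p\in S$.*

*Proof.* (i) For $v\in H_1$, put $r_n(v)=f_n(v)\big/\sqrt{\|\nabla f_n(v)\|^2+\beta_n}$. Then
$$\lambda_n(v)f_n(v)=\rho_nr_n(v)^2,\qquad \|v-G_nv\|\le\rho_nr_n(v).$$
Since $Az\in Q_n$, (2.2) gives $\langle\nabla f_n(v),v-z\rangle=\langle(I-P_{Q_n})Av,Av-Az\rangle\ge2f_n(v)$. Therefore
$$\begin{aligned}\|v-z\|^2-\|G_nv-z\|^2&=2\lambda_n(v)\langle\nabla f_n(v),v-z\rangle-\|v-G_nv\|^2\\&\ge(4\rho_n-\rho_n^2)\,r_n(v)^2 .\end{aligned}$$
Add this inequality for $v=w_n$ and $v=y_n$ to (2.3) for $K=C_n$ and $x=G_ny_n$. The result is
$$R_n\ge\kappa\, r_n(w_n)^2+\kappa\, r_n(y_n)^2+\|G_ny_n-p_n\|^2\ge0. \tag{2.5}$$

(ii) All limits are taken along the subsequence. By (2.5),
$$\|w_n-p_n\|\le4r_n(w_n)+4r_n(y_n)+\|G_ny_n-p_n\|\to0.$$
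Hence $x_n-p_n\to0$, so $x_n\rightharpoonup p$ and $Ax_n\rightharpoonup Ap$. By (H1), $\xi_n$ and $\zeta_n$ stay bounded. The number $e_n=\|(I-P_{Q_n})Aw_n\|$ satisfies
$$\frac{e_n^2}{\|A\|e_n+1}\le2r_n(w_n)\to0,$$
so $e_n\to0$. Since $p_n\in C_n$ and $P_{Q_n}Aw_n\in Q_n$, we have
$$c(x_n)\le\|\xi_n\|\,\|x_n-p_n\|\to0,\qquad q(Ax_n)\le\|\zeta_n\|\big(\|A\|\,\|x_n-w_n\|+e_n\big)\to0.$$
Weak lower semicontinuity yields $c(p)\le0$ and $q(Ap)\le0$. ∎

## 3. WEAK CONVERGENCE THEOREM

We now treat the first algorithm of [6].

**Algorithm 3.1.** Take $x_0,x_1\in H_1$ and $\{\theta_n\}\subset[0,\theta]$, where $0\le\theta<1$. For $n\ge1$, set
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=p_n,$$
with $p_n$ given by (2.4).

**Theorem 3.2.** *Assume* (H1)–(H3) *and $\sum_{n\ge1}\theta_n\|x_n-x_{n-1}\|^2<\infty$. Then the iterates $x_n$ of Algorithm 3.1 converge weakly to an element of $S$.*

*Proof.* Fix $z\in S$. Put $a_n=\|x_n-z\|^2$ and $\delta_n=\theta_n(1+\theta_n)\|x_n-x_{n-1}\|^2$, so that $\sum\delta_n<\infty$. Since $\|w_n-z\|^2=a_{n+1}+R_n$, identity (2.1) with $t=-\theta_n$ reads
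$$a_{n+1}-a_n+R_n=\theta_n(a_n-a_{n-1})+\delta_n. \tag{3.1}$$
Define $\eta_1=a_1$ and $\eta_{n+1}=\theta\eta_n+\delta_n$. Summing geometric series gives $\sum\eta_n=(a_1+\sum\delta_n)/(1-\theta)<\infty$. Since $a_1-a_0\le\eta_1$ and $R_n\ge0$, induction in (3.1) gives
$$a_{n+1}-a_n+R_n\le\eta_{n+1},\qquad n\ge1.$$
Thus the nonnegative sequence $a_n+\sum_{k>n}\eta_k$ decreases by at least $R_n$ at step $n$. It follows that $a_n$ converges and $R_n\to0$.

In particular, $\{x_n\}$ is bounded. As $\|w_n-x_n\|^2\le\delta_n\to0$ and $p_n=x_{n+1}$, Lemma 2.1 places all its weak cluster points in $S$. Let $p$ and $p'$ be two of them. Taking $z=p$ and $z=p'$ above, we see that
$$2\langle x_n,p'-p\rangle=\|x_n-p\|^2-\|x_n-p'\|^2+\|p'\|^2-\|p\|^2$$
converges. Hence $\langle p,p'-p\rangle=\langle p',p'-p\rangle$, that is, $p=p'$. A bounded sequence with only one weak cluster point converges weakly to it. ∎

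## 4. STRONG CONVERGENCE THEOREM

The second algorithm of [6] adds a Halpern step. No upper bound on $\theta_n$ is needed here.

**Algorithm 4.1.** Take $u,x_0,x_1\in H_1$, $\{\alpha_n\}\subset(0,1)$ and $\{\theta_n\}\subset[0,\infty)$. For $n\ge1$, set
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)p_n,$$
with $p_n$ given by (2.4).

**Theorem 4.2.** *Assume* (H1)–(H3) *and the following conditions:*

(a1) *$\alpha_n\to0$ and $\sum_{n\ge1}\alpha_n=\infty$;*

(a2) *$\dfrac{\theta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0$.*

*Then the iterates $x_n$ of Algorithm 4.1 converge in norm to $P_Su$.*

*Proof.* Put $z=P_Su$, $d=\|u-z\|$, $a_n=\|x_n-z\|^2$ and
$$b_n=\|u-p_n\|^2+R_n/\alpha_n.$$
Since $\|p_n-z\|^2=\|w_n-z\|^2-R_n$, identity (2.1) with $t=\alpha_n$ reads
$$a_{n+1}=(1-\alpha_n)\|w_n-z\|^2+\alpha_n\big(d^2-(1-\alpha_n)b_n\big). \tag{4.1}$$

We claim that $\liminf b_n\ge d^2$. Otherwise there is a constant $b<d^2$ with $b_n\le b$ along a subsequence. Along it, $0\le R_n\le b\alpha_n\to0$ and $\|u-p_n\|^2\le b$, so we may assume that $p_n\rightharpoonup p$. Also $w_n-x_n\to0$ by (a2). Lemma 2.1 gives $p\in S$, while $\|u-p\|^2\le b<d^2$. This contradicts the choice of $z$ as the point of $S$ nearest to $u$.

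Fix $\varepsilon>0$. By the claim, (a1) and (a2), for all large $n$ we have
$$d^2-(1-\alpha_n)b_n\le\varepsilon,\qquad\|w_n-x_n\|^2\le\alpha_n^2\varepsilon.$$
For these $n$, Young's inequality gives
$$\|w_n-z\|^2\le\Big(1+\frac{\alpha_n}2\Big)a_n+\Big(1+\frac2{\alpha_n}\Big)\|w_n-x_n\|^2\le\Big(1+\frac{\alpha_n}2\Big)a_n+3\alpha_n\varepsilon.$$
Then (4.1) yields $a_{n+1}\le(1-\alpha_n/2)a_n+4\alpha_n\varepsilon$, that is,
$$a_{n+1}-8\varepsilon\le(1-\alpha_n/2)(a_n-8\varepsilon).$$
By (a1), $\prod_{n\ge N}(1-\alpha_n/2)=0$ for every $N$. Hence $\limsup a_n\le8\varepsilon$, and since $\varepsilon$ is arbitrary, $x_n\to z$. ∎

## 5. CONCLUSIONS

Under (H1)–(H3), each convergence theorem of [6] follows from Lemma 2.1 and one use of identity (2.1), with $t=-\theta_n$ for the weak theorem and $t=\alpha_n$ for the strong one. The assumption $\beta_n\to0$ of [6] is unnecessary in both theorems, and the restriction $\theta_n<\theta<1$ is unnecessary in the second. The algorithms themselves are unchanged, so we refer to [6, Section 5] for numerical experiments in compressed sensing.
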